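# Exploration without a clock: the optimal regret of local index policies in multi-armed bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAC-UCB algorithm of Audibert, Munos and Szepesvári ranks the arms by a *local* index, which is computed from the arm's own rewards and does not involve the current time. Its expected regret is logarithmic when it is tuned to the horizon. We determine what local indices can achieve when the horizon is unknown, for a fixed number $K$ of arms and rewards in $[0,1]$. Polylogarithmic regret was recently shown to be impossible. We prove that the optimal worst-case regret, in the sense of the limit superior in $n$, is of order
$$\frac{n}{\log n\cdot\log\log n\cdot\log\log\log n\cdots}.$$
For deterministic indices the optimal constant is $\frac12W((K-1)/e)$, where $W$ is Lambert's function. Private randomization gains at most a factor of four. On a fixed problem the regret can be much smaller: a penalized greedy rule draws an arm with gap $\Delta$ asymptotically as often as the *fractional iterate of order $\Delta$* of the logarithm. We also identify the limits of such rates. If a local index policy has polynomially sublinear regret on every problem, then a single probability measure on the reward range bounds its orders of iteration on problems with best mean below one. Every measure with a bounded positive density is attained by an index that uses only the sample mean and the number of pulls.

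*Key words:* multi-armed bandits, index policies, PAC-UCB, minimax regret, lower bounds, fractional iteration

## 1. Introduction and notations

This paper is about *index policies* for stochastic multi-armed bandits. Such a policy gives a score to each arm and plays the arm with the highest score. In the simplest design, an arm's score depends only on what that arm has paid and changes only when that arm is played. Gittins' optimal policy for discounted problems [10] has this form. We ask how well the design can do without discounting.

A problem consists of $K\ge2$ distributions $\nu_1,\dots,\nu_K$ on $[0,1]$. The $s$-th pull of arm $k$ pays $X_{k,s}\sim\nu_k$, and all rewards are independent. Let $\mu_k$ be the mean of $\nu_k$, let $\mu^*=\max_k\mu_k$ and $\Delta_k=\mu^*-\mu_k$, and let $T_k(n)$ count the pulls of arm $k$ in the first $n$ rounds. The pseudo-regret and the worst-case expected regret are
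$$R_n=\sum_k\Delta_kT_k(n),\qquad \mathcal R_n=\sup_{\nu_1,\dots,\nu_K}\mathbb E[R_n].$$

The policies of Lai and Robbins [13] and Auer et al. [4] achieve logarithmic expected regret with indices that involve the current round. Audibert, Munos and Szepesvári [3] studied the variance-aware index
$$\overline X_{k,s}+\sqrt{\frac{2V_{k,s}\,\mathcal E}{s}}+\frac{3c\,\mathcal E}{s},$$
where $\overline X_{k,s}$ and $V_{k,s}$ are the empirical mean and variance after $s$ pulls. They singled out two kinds of exploration function $\mathcal E$. When $\mathcal E$ is a suitable multiple of the logarithm of the current round, the expected regret is logarithmic [3, Theorem 4]. When $\mathcal E$ depends on $s$ alone, the algorithm is called PAC-UCB. It has finite regret with probability $1-\beta$, and logarithmic expected regret if $\beta$ is tuned to the horizon [3, Theorems 11 and 12]. The same two options, reading the time or knowing the horizon, give $\mathcal R_n=O(\sqrt{Kn})$ [9, 2].

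We study the case where neither is available, and we allow the index to be *any* function of the arm's own rewards. Following Gore and Kalyanakrishnan [11], we call such an index *local*.

The familiar local indices can abandon the best arm forever. For the Gittins index this is the incomplete learning of Rothschild [15] and Brezzi and Lai [7]. PAC-UCB with a fixed $\beta$, like the related policy of Abbasi-Yadkori et al. [1], accepts a small probability of this event. Banihashem et al. [5] prove linear regret for indices that stay inside confidence intervals of a fixed level. Bather [6] avoids incomplete learning by randomizing afresh in every round, which lies outside the class considered here.

The closest earlier result is that of Gore and Kalyanakrishnan [11]: no local index policy has polylogarithmic regret on all problems. Their argument is that the suboptimal arms of a three-armed problem replay a two-armed problem on an exponentially compressed time scale. We know of no earlier determination of the rates that *are* attainable.

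Our first contribution is the minimax rate. Let $\Lambda(n)=\log n\cdot\log\log n\cdots$ be the product of the iterated logarithms of $n$ that are at least one. Let $w>0$ solve $we^w=(K-1)/e$. Thus $w\approx0.278$ for two arms, and $w\sim\log K$ for large $K$. Theorems 1 and 2 show that, over deterministic local index policies,
$$\inf\ \limsup_{n\to\infty}\ \frac{\Lambda(n)}{n}\,\mathcal R_n=\frac w2. \tag{1}$$
Call a policy *consistent* if on each problem $\mathbb E[R_n]=O(n^{1-\varepsilon})$ for some $\varepsilon>0$ that may depend on the problem. This is weaker than the requirement of [13]. Over consistent deterministic local index policies, the infimum in (1) is exactly $w$. Private randomization lowers either constant by at most a factor of four. So no local index policy has worst-case regret $O(n^{0.99})$, or even $O(n/\log^{1.01}n)$.

Our second contribution concerns fixed problems. Let $L_a$ be the fractional iterate of order $a$ of the logarithm, so that $L_1=\log$ and $L_{1/2}\circ L_{1/2}=\log$. We give a deterministic local index for which, on every problem and for every suboptimal arm,
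$$\mathbb E[T_k(n)]\sim L_{\Delta_k}(n). \tag{2}$$
The gap thus acts as an order of iteration. The regret is $n^{o(1)}$, and its tail is lighter than any polynomial (Theorem 3). The same policy attains the constant $w$ above.

Theorem 4 shows that the orders in (2) cannot be uniformly increased. Every consistent local index policy has a probability measure $\pi$ on $[0,1]$ such that its order of iteration, on a problem with two mean values $\mu'<\mu<1$, is at most $\pi([\mu',\mu])$. Every $\pi$ with a bounded positive density is attained, and (2) corresponds to the uniform measure. These policies use no variance estimates.

Both lower bounds pass a comparison of sampling times along a chain of problems. Such a composition of time scales is the idea of [11], and a related one underlies the lower bound of Coquelin and Munos [8] for tree search. We use chains whose length may grow with $n$, and we measure each link on a scale where the losses add up. The chain ends with an optimal arm that starts unluckily, as in [13] and [3, Theorems 6 and 10].

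## 2. Notation

Logarithms are natural, $\delta_x$ is the point mass at $x$, and $K$ is fixed in all asymptotic statements. The constant $w$ and the number $q=e^{-1-w}$ satisfy
$$(K-1)\,q=w. \tag{3}$$
Define
$$\Lambda(x)=\begin{cases}1,&1\le x\le e,\\ \Lambda(\log x)\log x,&x\ge e,\end{cases}\qquad A(x)=\begin{cases}x,&0\le x\le1,\\ 1+A(\log x),&x\ge1.\end{cases}$$
Products like $\Lambda$ appear in Rissanen's universal prior on the integers [14]. The *superlogarithm* $A$ is an increasing bijection of $[0,\infty)$. It defines fractional iterates in the classical way (see Szekeres [16]):
$$L_a(x)=A^{-1}(A(x)-a),\qquad 0\le a\le A(x).$$
Thus $L_0$ is the identity, $L_1=\log$, and $L_a\circ L_{a'}=L_{a+a'}$.

**Lemma 1.** *The following hold.*

*(i) $\Lambda$ is nondecreasing, $A'(x)=1/(x\Lambda(x))$ for $x\ge1$, and*
$$A(y)-A(x)\le\frac{\log(y/x)}{\Lambda(x)}\qquad\text{for all }x,y\ge1. \tag{4}$$

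*(ii) For $e\le x\le y$, we have $\log x\le\Lambda(x)\le\log^2x$ and*
$$\frac{\log y}{\log x}\le\frac{\Lambda(y)}{\Lambda(x)}\le\Big(\frac{\log y}{\log x}\Big)^2.$$

*(iii) For fixed $C,p>0$, $A(Cx^p)-A(x)\to0$ as $x\to\infty$. Consequently, if $g(n)\to\infty$ and $\liminf\,[A(g(n))-A(f(n))]>0$, then $f(n)\le g(n)^{o(1)}$.*

*(iv) For fixed $a,C>0$, $L_a(Cx)\sim L_a(x)$.*

*Proof.* See Section A.

By (iii), when $0<a<1$ the function $L_a(n)$ is $n^{o(1)}$ but exceeds every power of $\log n$.

## 3. Local index policies

### 3.1. The class and the algorithm

In a *local index policy*, the index of arm $k$ after $s\ge0$ pulls is
$$B_{k,s}=F_{k,s}(X_{k,1},\dots,X_{k,s},U_k)\in[-\infty,+\infty].$$
The seeds $U_1,\dots,U_K$ are independent of one another and of the rewards. The measurable functions $F_{k,s}$ and the laws of the seeds are arbitrary and may depend on $K$. They do not depend on the problem or on a horizon. Round $n$ plays the arm with the largest $B_{k,T_k(n-1)}$, and ties go to the smallest label. (Unrestricted tie-breaking would let a constant index imitate any policy.) The policy is *deterministic* if it uses no seeds.

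Our upper bounds use the following member of the class. Its parameter is an increasing function $\varphi:[0,1]\to\mathbb R$.

> **SLOG($\varphi$) policy:** Use the indices $B_{k,0}=+\infty$ and $B_{k,s}=\varphi(\overline X_{k,s})-A(s)$ for $s\ge1$.

The penalty $A(s)$ is unbounded, so no arm is abandoned. The policy keeps the indices roughly level, so one expects $A(T_j)-A(T_k)\approx\varphi(\mu_j)-\varphi(\mu_k)$.

Our analysis uses one exact form of this balance. Suppose that $T_k(n)=t+1\ge2$ and $j\ne k$. When arm $k$ was last chosen, its index was finite and maximal. Hence there is an $s$ with $1\le s\le T_j(n)$ and
$$A(s)-A(t)\ \ge\ \varphi(\overline X_{j,s})-\varphi(\overline X_{k,t}). \tag{5}$$

### 3.2. Comparing sampling times across problems

This subsection applies to every local index policy. Define the *priority* of the $s$-th pull of arm $k$ as the pair
$$P_{k,s}=\Big(\min_{0\le r<s}B_{k,r},\ -k\Big),$$
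and order such pairs lexicographically by $\preceq$. The running minimum is the prevailing charge of Weber [17]. For $j\ne k$ and every $n$,
$$P_{k,s}\succ P_{j,t}\ \text{ and }\ T_j(n)\ge t\quad\Longrightarrow\quad T_k(n)\ge s. \tag{6}$$
Indeed, to reach $t$ pulls, arm $j$ must be chosen in a round in which its pair (index, $-j$) equals $P_{j,t}$. If arm $k$ had fewer than $s$ pulls in that round, its own pair would be at least $P_{k,s}$, and arm $j$ could not be chosen.

The law of $P_{k,s}$ depends on the problem only through $\nu_k$. When $\nu_k=\nu$, let $m_{k,s}(\nu)=(z,-k)$, where $z$ is the smallest median of $\min_{r<s}B_{k,r}$. Each of the events $P_{k,s}\preceq m_{k,s}(\nu)$ and $P_{k,s}\succeq m_{k,s}(\nu)$ has probability at least $1/2$. Put
$$m_s(\nu)=\min_k m_{k,s}(\nu).$$
These are nonrandom points of a totally ordered set. Comparisons between them can therefore be chained without a union bound.

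Now consider a problem in which one arm has law $\nu$ and the other $K-1$ arms have law $\nu'$. Let $r_n(\nu,\nu')$ be the expected number of pulls of those other arms in $n$ rounds, maximized over the $K$ positions of the first arm. If the means satisfy $\mu>\mu'$, then $(\mu-\mu')\,r_n(\nu,\nu')$ is the expected regret on one of these $K$ problems.

**Lemma 2.** *Let $s,t\ge1$ and $N=t-1+(K-1)s$. Put $\gamma=1$ if the policy is deterministic and $\nu,\nu'$ are point masses, and $\gamma=1/4$ otherwise. If $r_N(\nu,\nu')<\gamma(K-1)s$, then $m_s(\nu')\preceq m_t(\nu)$.*

*Proof.* Suppose that $m_s(\nu')\succ m_t(\nu)$. Give the law $\nu$ to the arm $j$ that attains $m_t(\nu)$, and $\nu'$ to the other arms. Let $E=\{P_{j,t}\preceq m_t(\nu)\}$, and let $J$ be the number of arms $k\ne j$ with $P_{k,s}\succeq m_{k,s}(\nu')$. On $E$, each of these $J$ arms has $P_{k,s}\succ P_{j,t}$.

We claim that $N-T_j(N)\ge Js$ on $E$. If $T_j(N)\ge t$, this follows from (6). Otherwise $N-T_j(N)\ge(K-1)s\ge Js$. By independence,
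$$r_N(\nu,\nu')\ge s\,\mathbb P(E)\,\mathbb E[J]\ge(K-1)s/4.$$
For a deterministic policy and point masses, $\mathbb P(E)=1$ and $J=K-1$, so the factor $1/4$ disappears. □

**Lemma 3.** *Let $1\le s\le t$ and suppose that $m_s(\nu')\preceq m_t(\nu)$. For $p\in(0,1)$ put $\nu''=(1-p)\nu'+p\,\delta_1$. Then*
$$r_t(\nu'',\nu)\ge\tfrac14(1-p)^s(t-s).$$

*Proof.* Give the law $\nu''$ to the arm $k$ that attains $m_s(\nu')$, and $\nu$ to the other arms. Fix $j\ne k$. Then $m_{j,t}(\nu)\succeq m_{k,s}(\nu')$, and the inequality is strict because the labels differ.

With probability $(1-p)^s$, the first $s$ rewards of arm $k$ come from the component $\nu'$. Given this, $P_{k,s}\preceq m_{k,s}(\nu')$ with probability at least $1/2$. Independently, $P_{j,t}\succeq m_{j,t}(\nu)$ with probability at least $1/2$.

When all this happens, $P_{j,t}\succ P_{k,s}$. By (6), $T_k(t)\ge s$ would force $T_j(t)\ge t$, which is impossible in $t$ rounds. So the arms other than $k$ receive at least $t-s$ pulls. □

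## 4. The worst-case regret

For a given policy, write
$$\kappa^*=\limsup_{n\to\infty}\frac{\Lambda(n)}n\,\mathcal R_n.$$

### 4.1. Upper bound

**Theorem 1.** *Let $0<\theta<2$ and $\varphi(x)=\theta x$. Then SLOG($\varphi$) satisfies $\kappa^*\le w/\theta$.*

*Proof.* Throughout, $n$ exceeds a threshold that depends only on $K$ and $\theta$. Put $n'=n/\log^3n$ and $u=L_\theta(n')$. Let $G$ be the event that
$$|\overline X_{j,s}-\mu_j|\le s^{-1/3}\qquad\text{for all arms }j\text{ and all }s\ge u.$$
By Lemma 1(iii), $A(u)-A(\log\log n)\to2-\theta>0$, so $\log\log n\le u^{o(1)}$. Hoeffding's inequality [12] then gives, uniformly over problems,
$$\mathbb P(G^c)\le2K\sum_{s\ge u}e^{-2s^{1/3}}=O\big(e^{-u^{1/3}}\big)=O(\log^{-3}n).$$

Fix an optimal arm $k^*$ and write $T^*=T_{k^*}(n)$. Call a suboptimal arm $k$ *heavy* if $t_k:=T_k(n)-1\ge n'$. Assume that $G$ holds and that $k$ is heavy. Take $s\le T^*$ from (5) with $j=k^*$. Since rewards lie in $[0,1]$, we have $A(s)\ge A(t_k)-\theta$, and so $s\ge u$. Both sample means in (5) are therefore controlled by $G$, and
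$$A(s)+\theta s^{-1/3}\ge A(t_k)+\theta\Delta_k-\theta t_k^{-1/3}. \tag{7}$$

By Lemma 1(i) and (ii), the left-hand side is increasing in $s$ on $[u,\infty)$. If $s\le\sqrt n$, then (7) would give $A(n')-A(\sqrt n)\le4n^{-1/6}$. But (4) gives
$$A(n')-A(\sqrt n)\ge\frac{\log(n'/\sqrt n)}{\Lambda(n')}\ge\frac1{3\log n}.$$
Hence $s>\sqrt n$. Now (7) and (4) yield
$$\theta\Delta_k-4n^{-1/6}\le A(T^*)-A(t_k)\le\frac{\log(T^*/t_k)}{\Lambda(t_k)}.$$
Multiply by $\Lambda(t_k)$, which lies between $\Lambda(n')$ and $\Lambda(n)$. With $\varepsilon_n=4n^{-1/6}\Lambda(n)\to0$, we obtain
$$\theta\Lambda(n')\,\Delta_k\le\log(T^*/t_k)+\varepsilon_n.$$

For every $z>0$ we have $\log(qz)\le qz-1$, that is, $\log z\le w+qz$. There are at most $K-1$ heavy arms, so by (3),
$$\theta\Lambda(n')\sum_{k\text{ heavy}}t_k\Delta_k\le\sum_{k\text{ heavy}}\big((w+\varepsilon_n)t_k+qT^*\big)\le(w+\varepsilon_n)\,n.$$
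The remaining pulls of suboptimal arms number at most $K(n'+1)$. Therefore
$$\mathcal R_n\le\frac{(w+\varepsilon_n)\,n}{\theta\Lambda(n')}+O\Big(\frac n{\log^3n}\Big).$$
Lemma 1(ii) gives $\Lambda(n')\sim\Lambda(n)$ and $\Lambda(n)\le\log^2n$, which completes the proof. □

### 4.2. Lower bound

**Theorem 2.** *Put $\gamma=1$ for a deterministic policy and $\gamma=1/4$ otherwise. Every local index policy satisfies $\kappa^*\ge\gamma w/2$. Every consistent local index policy satisfies $\kappa^*\ge\gamma w$.*

The proof shows that a small worst-case regret forces a small decrease in the mean to cut the number of pulls by a constant factor. Repeating this across $[0,1]$ leaves too few pulls to detect an unlucky optimal arm.

*Proof.* Let $h=2$ for the first assertion and $h=1$ for the second. Suppose that $\kappa^*<\gamma w/h$. Choose $\kappa>\kappa^*$, $\eta>0$ and $x<1$ with
$$\frac{(1+\eta)\,h\kappa}{\gamma w}<x. \tag{8}$$
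Then $\mathcal R_N\le\kappa N/\Lambda(N)$ for all large $N$.

*The chain.* Take $n$ large and put $u=\sqrt{L_h(n)}$. Define $t_0=n$ and $t_i=\lceil qt_{i-1}\rceil$, and let $\ell$ be the first index with $t_\ell\le u$. Since $q<1/e$, this index exists, and $t_\ell\ge qu$. All the $t_i$ are therefore large, and by (3) and the definition of $q$,
$$(K-1)t_i\ge wt_{i-1},\qquad (1+\eta)\log(t_{i-1}/t_i)\ge1+w\qquad(1\le i\le\ell).$$
Put
$$d_i=\frac{\kappa(1+w)}{\gamma w\,\Lambda(t_{i-1})}.$$
By (4), $A(t_{i-1})-A(t_i)\ge\log(t_{i-1}/t_i)/\Lambda(t_{i-1})$. Summing and using Lemma 1(iii),
$$\sum_{i=1}^\ell d_i\le\frac{(1+\eta)\kappa}{\gamma w}\big(A(n)-A(qu)\big)=\frac{(1+\eta)\kappa}{\gamma w}\,(h+o(1)).$$
By (8), this is less than $x$ for large $n$. We can thus choose $x=x_0>x_1>\dots>x_\ell=0$ with $x_{i-1}-x_i\ge d_i$.

*The links.* Fix $i$ and let $N=t_{i-1}-1+(K-1)t_i$, so that $N\ge t_{i-1}$. Then
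$$r_N(\delta_{x_{i-1}},\delta_{x_i})\le\frac{\mathcal R_N}{d_i}\le\frac{\kappa N}{\Lambda(t_{i-1})\,d_i}=\frac{\gamma wN}{1+w}<\gamma(K-1)t_i.$$
The last inequality holds because $w(t_{i-1}-1)<(K-1)t_i$. Lemma 2 gives $m_{t_i}(\delta_{x_i})\preceq m_{t_{i-1}}(\delta_{x_{i-1}})$. By transitivity,
$$m_{t_\ell}(\delta_0)\preceq m_n(\delta_x).$$

*The unlucky arm.* Let $p=(1+x)/2$, and let $\nu''$ be the Bernoulli law with mean $p>x$. Neither depends on $n$. By Lemma 3,
$$r_n(\nu'',\delta_x)\ge\tfrac14(1-p)^u(n-u).$$
For $h=2$, the right-hand side is $n(\log n)^{-o(1)}$. This contradicts $\mathcal R_n\le\kappa n/\Lambda(n)\le\kappa n/\log n$. For $h=1$, it is $n^{1-o(1)}$, which contradicts consistency on one of $K$ fixed problems. □

Letting $\theta\uparrow2$ in Theorem 1 proves (1). For $\theta=1$ the policy is consistent, by Theorem 3 below. The optimal constant among consistent deterministic policies is therefore $w$, and it is attained.

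**Remark 1.** The point masses $\delta_{x_i}$ can be replaced by Bernoulli laws with the same means, provided that Lemma 2 is used with $\gamma=1/4$. So the rate $n/\Lambda(n)$ cannot be improved even on Bernoulli problems.

**Remark 2.** Theorem 2 bounds a limit superior, so it concerns infinitely many horizons and not each given one. Any single horizon is served well by a local index tuned to it, such as PAC-UCB [3] or MOSS [2].

## 5. The regret on a fixed problem

### 5.1. Sampling times and risk bounds

**Theorem 3.** *Let $\varphi:[0,1]\to[0,1]$ be strictly increasing and Lipschitz, and run SLOG($\varphi$) on any problem. Let $k$ be a suboptimal arm and put $a=\varphi(\mu^*)-\varphi(\mu_k)$. Then*
$$\frac{T_k(n)}{L_a(n)}\longrightarrow1$$
*almost surely and in $L^p$ for every $1\le p<\infty$. Moreover, for all $\varepsilon,p>0$ there is a constant $C$, depending also on $\varphi$ and the problem, such that*
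$$\mathbb P\big(T_k(n)>(1+\varepsilon)L_a(n)+z\big)\le Cz^{-p}\qquad\text{for all }n\ge1,\ z\ge1. \tag{9}$$
*In particular, the policy is consistent.*

*Proof.* Let $S$ be the smallest positive integer such that
$$|\varphi(\overline X_{j,s})-\varphi(\mu_j)|\le s^{-1/3}\qquad\text{for all arms }j\text{ and all }s\ge S.$$
By Hoeffding's inequality and the Lipschitz property, $\mathbb P(S>z)\le C_1e^{-c_1z^{1/3}}$ for some $C_1,c_1>0$.

Since $\varphi(\mu_k)<\varphi(\mu^*)\le1$, we can fix $d$ with $\varphi(\mu_k)<d<1$. Put $Z=A^{-1}(A(S)+d)$. For $z\ge1$,
$$\mathbb P(Z>z)=\mathbb P(S>L_d(z))\le C_1e^{-c_1L_d(z)^{1/3}}.$$
As $d<1$, the function $L_d(z)$ exceeds every power of $\log z$. So $Z$ has finite moments of all orders.

*Upper bound.* Fix $\varepsilon>0$ and let $t=T_k(n)-1$. Suppose that $t\ge Z$ and $t\ge t_\varepsilon$, where $t_\varepsilon$ is a large constant that does not depend on $n$. Then $t\ge L_d(t)\ge S$. Take $s\le n$ from (5), with $j$ an optimal arm. Since $\varphi\ge0$,
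$$A(s)\ge A(t)-\varphi(\mu_k)-t^{-1/3}\ge A(t)-d.$$
Thus $s\ge L_d(t)\ge S$. A second use of (5) gives
$$A(s)+s^{-1/3}\ge A(t)+a-t^{-1/3}.$$
For large $t_\varepsilon$, the left-hand side is increasing in $s$ on $[L_d(t_\varepsilon),\infty)$. We may therefore replace $s$ by $n$, and since $t\le n$,
$$A(t)-2t^{-1/3}\le A(n)-a.$$
On the other hand, (4) and Lemma 1(ii) give, for large $t_\varepsilon$,
$$A\Big(\frac t{1+\varepsilon}\Big)\le A(t)-\frac{\log(1+\varepsilon)}{\Lambda(t)}\le A(t)-2t^{-1/3}.$$
Hence $t\le(1+\varepsilon)L_a(n)$. Including the cases $t<Z$ and $t<t_\varepsilon$, we have shown that for all $n$,
$$T_k(n)\le(1+\varepsilon)L_a(n)+Z+t_\varepsilon+1. \tag{10}$$
This proves (9), and also that $\limsup T_k(n)/L_a(n)\le1$ almost surely.

*Lower bound.* Fix an outcome with $S<\infty$. Let $j$ be a most frequently pulled arm at time $n$, and now put $t=T_j(n)-1\ge n/K-1$. By (10), for large $n$ we have $j\ne k$ and $T_k(n)\le t$.

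Apply (5) with the roles of $j$ and $k$ exchanged. It gives $s\le T_k(n)$ with
$$A(s)-A(t)\ge\varphi(\overline X_{k,s})-\varphi(\overline X_{j,t})\ge-1.$$
So $s\ge\log t\to\infty$, and eventually $t\ge s\ge S$. Since $\mu_j\le\mu^*$, it follows that $A(s)+2s^{-1/3}\ge A(t)-a$. By (4), for large $n$,
$$A((1+\varepsilon)s)\ge A(s)+\frac{\log(1+\varepsilon)}{\Lambda((1+\varepsilon)s)}\ge A(s)+2s^{-1/3}\ge A(t)-a.$$
Therefore $(1+\varepsilon)T_k(n)\ge L_a(n/K-1)$, and the right-hand side is equivalent to $L_a(n)$ by Lemma 1(iv). This proves almost sure convergence.

Convergence in $L^p$ follows from (10) by dominated convergence. Consistency follows because $L_a(n)=n^{o(1)}$. □

The choice $\varphi(x)=x$ gives (2). The tail bound (9) may be compared with [3, Theorem 10], where UCB-V has a polynomial tail whenever the optimal arm can pay less than the second best mean. SLOG has a larger expected regret and a lighter tail.

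### 5.2. Lower limits on the regret

For laws $\nu,\nu'$ with means $\mu>\mu'$, define the *order* of a policy by
$$\rho(\nu,\nu')=\sup\{a\ge0:\ r_n(\nu,\nu')\le L_a(n)\text{ for all large }n\}.$$
A larger order means a smaller regret. By Lemma 1(iii), the rates $\log n$, $\log^Cn$ and $\exp((\log\log n)^C)$, with $C\ge1$, all have order one. Positive powers of $n$ have order zero. By Theorem 3, SLOG($\varphi$) has
$$\rho(\nu,\nu')=\varphi(\mu)-\varphi(\mu'). \tag{11}$$

The next theorem says that every consistent local index policy obeys a bound of this form.

**Theorem 4.** *Consider a consistent local index policy, possibly randomized.*

*(i) If $\nu^{0},\dots,\nu^{\ell}$ are laws with means $1>x_0>x_1>\dots>x_\ell$, then*
$$\sum_{i=1}^\ell\rho(\nu^{i-1},\nu^{i})\le1. \tag{12}$$

*(ii) There is a probability measure $\pi$ on $[0,1]$ such that $\rho(\nu,\nu')\le\pi([\mu',\mu])$ for all laws $\nu,\nu'$ with means $\mu'<\mu<1$.*

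*Proof.* (i) Write $\rho_i=\rho(\nu^{i-1},\nu^i)$ and suppose that (12) fails. Choose numbers $a_i$ with $\sum_ia_i>1$, where $a_i=0$ if $\rho_i=0$, and $0<a_i<\rho_i$ otherwise. Put $t_0=n$ and $t_i=\lceil L_{a_i}(t_{i-1})\rceil\le t_{i-1}$. All the $t_i$ tend to infinity with $n$.

We claim that $r_{Kt_{i-1}}(\nu^{i-1},\nu^i)=o(t_i)$. If $a_i=0$, this follows from consistency. Otherwise choose $a'\in(a_i,\rho_i)$. For large $n$ the quantity is at most $L_{a'}(Kt_{i-1})$, which is $o(L_{a_i}(t_{i-1}))$ by Lemma 1(iii).

Now $r_N$ is nondecreasing in $N$, and $t_{i-1}-1+(K-1)t_i\le Kt_{i-1}$. So Lemma 2 applies to every link for large $n$, and
$$m_{t_\ell}(\nu^\ell)\preceq m_n(\nu^0).$$

We have $A(t_\ell)=A(n)-\sum_ia_i+o(1)$ and $A(\log n)=A(n)-1$. By Lemma 1(iii), $t_\ell=o(\log n)$. Fix $p\in(x_0,1)$. The law $\nu''=(1-p)\nu^\ell+p\,\delta_1$ has a larger mean than $\nu^0$, and Lemma 3 gives
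$$r_n(\nu'',\nu^0)\ge\tfrac14(1-p)^{t_\ell}(n-t_\ell)=n^{1-o(1)}.$$
This contradicts consistency.

(ii) For $x\in[0,1)$, let $\Phi(x)$ be the supremum of the sums in (12) over all chains with $x_0\le x$. A chain consisting of one law has sum zero. By (i), $\Phi$ is nondecreasing with values in $[0,1]$. Let $\pi$ be the probability measure on $[0,1]$ with $\pi([0,x])=\Phi(x+)$ for $x<1$.

Any chain whose largest mean is below $\mu'$ can be extended by placing $\nu,\nu'$ in front of it. Orders are nonnegative, so with the convention $\Phi(0-)=0$,
$$\Phi(\mu)\ge\rho(\nu,\nu')+\Phi(\mu'-).$$
Hence $\rho(\nu,\nu')\le\Phi(\mu+)-\Phi(\mu'-)=\pi([\mu',\mu])$. □

**Corollary 1.** *The following hold.*

*(i) For no $a>0$ is there a local index policy with $\mathbb E[R_n]=O(L_a(n))$ on every problem, even with problem-dependent constants.*

*(ii) Let $\ell\ge1$ be an integer and $0<\Delta<1/\ell$. Every consistent local index policy has order at most $1/\ell$ on some pair of point masses at distance $\Delta$.*

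*(iii) Let $\varphi$ be as in Theorem 3, with $\varphi(0)=0$ and $\varphi(1)=1$. Suppose that a consistent local index policy has an order at least that of SLOG($\varphi$) on every pair of laws. Then the two orders are equal on every pair with means $\mu'<\mu<1$.*

*Proof.* In (i), such a policy would be consistent and would have order at least $a$ on every pair. This violates (12) for a chain with $\ell>1/a$.

For (ii), apply (12) to $\delta_{\ell\Delta},\delta_{(\ell-1)\Delta},\dots,\delta_0$.

For (iii), apply (12) to $\delta_x,\nu,\nu',\delta_0$ with $\mu<x<1$, omitting $\delta_0$ if $\mu'=0$. Together with (11), this gives
$$\varphi(x)-\varphi(\mu)+\rho(\nu,\nu')+\varphi(\mu')\le1.$$
Now let $x\uparrow1$. □

Part (i) strengthens the impossibility of polylogarithmic regret [11] to every fractional iterate of the logarithm. Part (ii) matches (2) as $\Delta\uparrow1/\ell$.

**Remark 3.** Suppose that $\pi$ has a bounded positive density, and put $\varphi(x)=\pi([0,x])$. By (11), SLOG($\varphi$) attains the bound of Theorem 4(ii) with equality on every pair of laws. Such measures are weakly dense among the probability measures on $[0,1]$.

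The bound depends on the laws only through their means, and SLOG uses only sample means and pull counts. Variance estimates improve the logarithmic bounds of [3]. Without the time or the horizon, neither they nor any other statistic of the arm can lift the orders above this bound or improve the constant in (1).

## 6. Open problems

For randomized local indices, Theorems 1 and 2 place the optimal constant between $w/8$ and $w/2$. We do not know whether randomization helps.

A second question is how rarely a policy can afford to read the clock. Restarting the horizon-tuned PAC-UCB at the times $2^{2^j}$ gives logarithmic regret, and it changes the index functions only $O(\log\log n)$ times in $n$ rounds. Our results describe what happens with no such change. How many changes does logarithmic regret require, and how many does a worst-case regret of order $\sqrt n$ require?

## A. Proof of Lemma 1

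(i) The function $\Lambda$ is continuous. It is nondecreasing by induction over the intervals $[1,e],[e,e^e],\dots$. We have $A'=1$ on $[0,1]$ and $A'(x)=A'(\log x)/x$ for $x\ge1$. The same induction gives $A'(x)=1/(x\Lambda(x))$. Thus $v\mapsto A(e^v)$ has the nonincreasing derivative $1/\Lambda(e^v)$ on $[0,\infty)$. It is therefore concave, and (4) is its tangent inequality.

(ii) Away from the points $e,e^e,\dots$, put $\chi(x)=x\Lambda'(x)/\Lambda(x)$. Then $\chi=0$ on $(1,e)$, and
$$\chi(x)=\frac{1+\chi(\log x)}{\log x}\qquad(x>e).$$
Hence $\chi\le1$ on $(e,e^e)$, and by induction $\chi\le2/e<1$ beyond $e^e$. So $\Lambda(x)/x$ is nonincreasing, and $1\le\Lambda(x)\le x$. Apply these facts and the monotonicity of $\Lambda$ at the points $\log x$ and $\log y$. Since $\Lambda(x)=\Lambda(\log x)\log x$, all four inequalities follow.

(iii) By (4),
$$|A(Cx)-A(x)|\le\frac{|\log C|}{\Lambda(\min(x,Cx))}\to0.$$
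It follows that $A(x^p)-A(x)=A(p\log x)-A(\log x)\to0$ as well, which proves the first assertion. For the second, fix $p>0$. Eventually $A(f(n))<A(g(n)^p)$, that is, $f(n)<g(n)^p$.

(iv) We may assume that $C\ge1$. Put $y=L_a(x)$ and $y'=L_a(Cx)$. Two uses of (4) give
$$\frac{\log(y'/y)}{\Lambda(y')}\le A(y')-A(y)=A(Cx)-A(x)\le\frac{\log C}{\Lambda(x)}.$$
By (iii), $y'=x^{o(1)}$. By (ii), $\Lambda(y')/\Lambda(x)\le\log y'/\log x\to0$. Hence $y'/y\to1$. □
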